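\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\Dia}{Dia}

\title{The Possible Loss Curves of Finite Adversaries in Model Auditing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A finite adversary audits a model by predicting a sensitive bit from its output with a two-layer network of $k$ neurons. An auditor can repeat the attack for $k=1,2,\ldots$ and record the best loss. We ask which curves can arise in this way, and what the beginning of a curve implies about stronger adversaries. For a balanced bit, the squared-loss and a given bound on the $\ell^1$ network norm of the optimal attack, we determine the closure of the set of possible curves, with the dimension unrestricted. The only constraint is one quadratic inequality between consecutive widths. Every finite curve that satisfies it strictly is attained exactly, even though adversaries may use arbitrary weights. This gives the optimal privacy certificate that can be read from a curve, and shows that a single additional neuron can come arbitrarily close to the worst case. We also show that, for every $k$, there is a two-dimensional representation on which $k$ neurons learn almost nothing while $k+1$ neurons recover the bit perfectly. For scalar outputs this is impossible.
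\end{abstract}

\section{Introduction}

A standard way to test whether a learned representation leaks a sensitive attribute is to attack it with a neural network \cite{elazar,song}. A successful attack exhibits a leak. An unsuccessful one is harder to interpret, since the next attacker may have a larger network.

Diaz, Kairouz, Liao and Sankar \cite{DKLS} showed that a failed attack is informative when the optimal attack is regular in the sense of Barron \cite{barron}. They bound the loss of every adversary from below by the loss of a two-layer network with $k$ neurons, minus an error term. They also point out that the best width $k$ for this purpose is not easy to choose.

An auditor facing this choice would naturally try several widths. The outcome is then a curve, and it is tempting to extrapolate it: if the last few neurons barely helped, the next one should not help either. In this work we determine which curves can occur, and hence how much of this reasoning is valid.

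\subsection{Contributions}

Let $\cL_k$ be the smallest true squared-loss of a two-layer $\tanh$ network with $k$ neurons, and let $\cL$ be the smallest true loss of any adversary. The sensitive bit is balanced, so $\cL_0=1$. Call a model \emph{$V$-regular} if its optimal attack is a limit of networks whose output weights have $\ell^1$ norm at most $V$. This is the consequence of the Barron condition that drives the guarantee of \cite{DKLS}. Our question is the following: which sequences $(\cL_k)_{k\geq0}$ come from $V$-regular models?

The greedy argument of Jones and Barron shows that
\begin{equation}
\label{eq:Intro}
(\cL_k-\cL)^2\leq(V^2-1+\cL_k)(\cL_k-\cL_{k+1}),\qquad k\geq0.
\end{equation}
Our main result is that there is no other constraint. Any numbers $1>\cL_1>\cdots>\cL_K>\cL>0$ that satisfy \eqref{eq:Intro} strictly are attained exactly by a $V$-regular model (Theorem~\ref{Thm:Exact}). Consequently, \eqref{eq:Intro} describes the closure of the set of all curves (Theorem~\ref{Thm:Closure}). Taking $V$ large, every strictly decreasing finite curve occurs.

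It follows that solving \eqref{eq:Intro} for $\cL$ gives the best certificate based on $V$ and $\cL_1,\ldots,\cL_K$, and that nothing better can be certified even against $K+1$ neurons. It also follows that the exact dimension-free error in the $\ell^1$ approximation theorem for $\tanh$ networks is $V/(1+\sqrt k)$.

These results allow any dimension. For the most extreme curve, a fall from nearly $1$ to $0$ in one step, we find the smallest possible dimension: it is two, for every $k\geq1$ (Theorem~\ref{Thm:Plane}).

The main difficulty is that the weights are unbounded. Neurons can cancel each other and magnify arbitrarily small features of the representation. We use this effect to make the curve fall where we wish, and we have to rule it out everywhere else.

\subsection{Related Work}

The bounds of \cite{DKLS} were developed further in \cite{DKS,welfert}, and privacy against restricted classes of adversaries is also studied in \cite{capacity}. These works do not characterize the curves. Inequality \eqref{eq:Intro} is a rearrangement of the recursion of Jones and Barron \cite{jones,barron}, and related one-step arguments appear in \cite{LBW,bach}. Our contribution is its converse.

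Earlier lower bounds for $\ell^1$ balls of networks concern the order of the worst-case error \cite{makovoz,siegelxu}, and the error for a general target can decay arbitrarily slowly \cite{almira}. Neither kind of result prescribes the individual errors. The closest work is that of Borodin and Kopeck\'a \cite{BK}, in the tradition of Bernstein's lethargy theorem. They construct an abstract dictionary in Hilbert space that realizes every strictly decreasing null sequence as a sequence of best $k$-term errors, and show that several standard dictionaries do not. Here the dictionary is the given family of $\tanh$ neurons, the input distribution is free, and the norm of the target is constrained. We know of no earlier characterization in this setting. A separation between adjacent depths, rather than widths, is proved in \cite{safran}.

Several ideas in the proofs are borrowed. One part of our construction is a real-valued analogue of threshold secret sharing \cite{shamir}. Another uses random scalings to make one term dominate each linear form, as in max-stable sketches \cite{andoni}. Our estimates for exponential sums are elementary relatives of the Tur\'an--Nazarov inequality \cite{nazarov}, and the planar example uses a dimension count in the spirit of Sontag \cite{sontag}.

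\section{Preliminaries}

Let $\sigma(t)=\tanh(t/2)$, so that $\sigma'=(1-\sigma^2)/2$. As in \cite{DKLS}, $\cH_k$ is the set of functions on $\R^q$ of the form
\begin{equation}
\label{eq:Net}
h(t)=c_0+\sum_{l=1}^kc_l\,\sigma(a_l\cdot t+b_l),
\end{equation}
with arbitrary real parameters. Thus $\cH_0$ consists of the constants. We call $\sum_{l\geq1}|c_l|$ the \emph{outer norm} of the network. We write $\bar h=\max(-1,\min(1,h))$, and $\TV$ denotes total variation distance. The Barron constant of a function $f$ is $C_f=(2\pi)^{-q/2}\int\|\omega\|\,|\hat f(\omega)|\,{\rm d}\omega$. We use three known results.

\begin{proposition}[{\cite{barron}, see \cite[Prop.~1]{DKLS}}]
\label{Prop:Barron}
Let $P$ be a probability distribution on a bounded set $\mathcal{K}\subset\R^q$. If $f$ is smooth and $C_f<\infty$, then $f$ is an $L^2(P)$ limit of networks with outer norm at most $\Dia(\mathcal{K})C_f$.
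\end{proposition}

\begin{proposition}[{Descartes' rule \cite[Part~V]{PS}}]
\label{Prop:Descartes}
A nonzero real exponential sum $\sum_{j=1}^Jw_je^{\nu_jx}$ has at most $J-1$ real zeros, counted with multiplicity.
\end{proposition}

We call the $\nu_j$ the \emph{frequencies} of the sum. A set is \emph{definable} if it can be obtained by finitely many Boolean operations and coordinate projections from sets given by polynomial inequalities in the variables and their exponentials.

\begin{proposition}[{\cite{wilkie} and \cite[Ch.~3--4]{vdD}}]
\label{Prop:Tame}
Let $E\subseteq\R^a\times\R^m$ be definable, with fibers $E_z=\{y:(z,y)\in E\}$.
\begin{enumerate}
\item[(a)] If $m=1$, the number of connected components of $E_z$ is bounded uniformly in $z$.
\item[(b)] If $a<m$ and every $E_z$ is finite, then the closure of $\bigcup_zE_z$ is Lebesgue null in $\R^m$.
\end{enumerate}
\end{proposition}

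\section{Problem Setup and Motivation}

\subsection{General Setup}

A sensitive bit $S\in\{\pm1\}$ is correlated with a feature vector, from which a possibly randomized map produces a representation $T\in\R^q$. Only the law of $(S,T)$ matters, and we call it the \emph{model}. Throughout, $\E S=0$. The dimension $q$ is arbitrary unless it is specified. Let
\[
L(h)=\E(h(T)-S)^2,\qquad\cL_k=\inf_{h\in\cH_k}L(h),\qquad\cL=\inf_{h\text{ measurable}}L(h).
\]
We call $(\cL_k)_{k\geq0}$ the \emph{audit curve}. The optimal attack is $\eta(t)=\E(S\,|\,T=t)$. Writing $\|\cdot\|_2$ for the $L^2$ norm under the model, we have $L(h)=\cL+\|h-\eta\|_2^2$.

For $V>0$, the model is \emph{$V$-regular} if $\eta$ is an $L^2$ limit of networks with outer norm at most $V$. By Proposition~\ref{Prop:Barron}, the models in \cite[Thm.~1]{DKLS} are $V$-regular with $V=\Dia(\mathcal{K})C_\eta$.

\subsection{Candidate Curves}

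Suppose that an auditor knows $V$ and has found $\cL_1,\ldots,\cL_K$ without sampling or optimization error. A conclusion about $\cL$ or $\cL_{K+1}$ is justified precisely when it holds for all models with these values. We therefore need to know which continuations are possible.

Consider candidate values $1=\ell_0\geq\ell_1\geq\cdots\geq\ell\geq0$ for the curve and for $\cL$. The condition of interest is
\begin{equation}
\label{eq:Condition}
(\ell_k-\ell)^2\leq(V^2-1+\ell_k)(\ell_k-\ell_{k+1}).
\end{equation}
In all proofs we put $e_k=\ell_k-\ell$ and $v=V^2-e_0$. Since $V^2-1+\ell_k=v+e_k$, condition \eqref{eq:Condition} is equivalent to
\begin{equation}
\label{eq:Product}
e_ke_{k+1}\leq v(e_k-e_{k+1}).
\end{equation}
When $v,e_{k+1}>0$, it says that $1/e_{k+1}-1/e_k\geq1/v$. The same equivalences hold for strict inequalities.

\section{Main Results}

We first recall why \eqref{eq:Condition} is necessary. We then prove two auxiliary results, use them to establish the converse, and finally consider low dimensions.

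\subsection{A Necessary Condition}

\begin{theorem}[after \cite{jones,barron}]
\label{Thm:Necessary}
For every $V$-regular model, \eqref{eq:Intro} holds for all $k\geq0$, and $\cL_k\to\cL$.
\end{theorem}

\begin{proof}
Let $f=c_0+\sum_lc_l\sigma_l$ be a network with neurons $\sigma_l$ and outer norm at most $V$. Let $G$ equal $c_0+V\sgn(c_l)\sigma_l$ with probability $|c_l|/V$, and $c_0$ with the remaining probability. Let $\tilde G$ be $G$ shifted by a constant so that its mean under $P_T$ is that of $f$. Then $\tilde G\in\cH_1$ and $\E_G\tilde G=f$, while
\[
\E_G\|\tilde G-f\|_2^2=\E_G\Var_T G(T)-\Var f(T)\leq V^2-\Var f(T).
\]
For $h\in\cH_k$ and $\lambda\in[0,1]$, the function $(1-\lambda)h+\lambda\tilde G$ belongs to $\cH_{k+1}$. Hence
\[
e_{k+1}\leq\|(1-\lambda)h+\lambda f-\eta\|_2^2+\lambda^2(V^2-\Var f(T)).
\]
Let $f\to\eta$ and optimize over $h$. As $\Var\eta(T)=e_0$, we obtain $v\geq0$ and $e_{k+1}\leq(1-\lambda)^2e_k+\lambda^2v$. Minimizing over $\lambda$ gives \eqref{eq:Product}. Letting $k\to\infty$ in \eqref{eq:Product} shows that $e_k\to0$.
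\end{proof}

\subsection{Two Auxiliary Results}

The first result stores a number in $\R^m$ so that $m$ neurons can read it while $m-1$ linear measurements cannot. Let $W$ be uniform on the cube $Q_m=[-\frac1{8m},\frac1{8m}]^{m-1}$. For $w\in Q_m$ and $|y|\leq1/8$, define $x=\Psi_m(w,y)\in[0,2]^m$ by
\[
\sigma(x_i)=\tfrac12+w_i\quad(i<m),\qquad\sigma(x_m)=\tfrac12+y-\sum_{i<m}w_i.
\]
Then
\begin{equation}
\label{eq:Decode}
y=-\frac m2+\sum_{i=1}^m\sigma(x_i).
\end{equation}

\begin{proposition}
\label{Prop:Hide}
As $y\to0$, we have $\TV\big(A\Psi_m(W,y),A\Psi_m(W,0)\big)\to0$ uniformly over all linear maps $A$ of rank less than $m$.
\end{proposition}

\begin{proof}
The case $m=1$ is trivial. For $m\geq2$, every such $A$ factors through an $(m-1)\times m$ matrix with orthonormal rows, and these matrices form a compact set. By data processing and the triangle inequality, it suffices to prove the following. If $P_j\to P$ are such matrices and $y_j\to0$, then the maps $G_j=P_j\Psi_m(\cdot,y_j)$ and $G=P\Psi_m(\cdot,0)$ satisfy $\TV(G_j(W),G(W))\to0$.

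Let $u\neq0$ span the kernel of $P$. The derivative of $G$ is singular at $w$ exactly when $u$ is tangent to the surface $\sum_i\sigma(x_i)=m/2$ at $x=\Psi_m(w,0)$, that is, when
\[
\sum_{i=1}^mu_i(1-\sigma(x_i)^2)=0.
\]
The left side is a polynomial in $w$ with constant term $\frac34\sum_iu_i$ and linear part $\sum_{i<m}(u_m-u_i)w_i$. These cannot both vanish. Thus the derivative of $G$ is invertible almost everywhere.

Note that $G_j\to G$ in $C^1$. Up to a set of arbitrarily small measure, $Q_m$ is therefore a finite disjoint union of cubes $Q$ on which $G$, and $G_j$ for all large $j$, are diffeomorphisms onto their images. By change of variables, the images of Lebesgue measure on $Q$ under $G_j$ have densities that converge pointwise, off the null set $G(\partial Q)$, to the density of its image under $G$. Their total masses agree, so Scheff\'e's lemma gives convergence in $L^1$. Summing over the cubes proves the claim.
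\end{proof}

The second result concerns a univariate network
\[
g(s)=c_0+\sum_{l=1}^kc_l\sigma(\alpha_ls+\beta_l).
\]
Given $\Lambda>1$, call $s>0$ \emph{clear} if every neuron is of one of the following types at $s$:
\begin{center}
\begin{tabular}{lll}
Type & Condition & Idealized value\\\hline
I & $|\alpha_l|s\leq1/\Lambda$ & $\sigma(\beta_l)$\\
II & $\Lambda\leq|\alpha_l|s\leq|\beta_l|/\Lambda$ & $\sgn\beta_l$\\
III & $|\alpha_l|s\geq\Lambda\max(1,|\beta_l|)$ & $\sgn\alpha_l$
\end{tabular}
\end{center}
At a clear point, let $g^\flat(s)$ be the result of replacing each neuron by its idealized value. Each replacement makes a small error, but the errors are multiplied by unbounded coefficients. The next proposition controls their sum without reference to these coefficients.

\begin{proposition}
\label{Prop:Saturate}
For every $k\geq1$ and $\epsilon>0$ there is $\Lambda>1$ such that, for every such $g$ and every $s_1>\Lambda^2$,
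\[
\int_\Lambda^{s_1/\Lambda}\one\{s\text{ clear}\}\,(g(s)-g^\flat(s))^2\,\frac{{\rm d}s}{s}\leq\epsilon^2\int_1^{s_1}g(s)^2\,\frac{{\rm d}s}{s}.
\]
\end{proposition}

\begin{proof}
Put $J=2^k$ and take $\Lambda\geq\max(16,k^2)$. We write $\|\cdot\|_I$ for the norm of $L^2(I)$. The letter $C$ denotes constants depending only on $k$, and $\theta$ denotes quantities depending only on $k$ and $\Lambda$ that tend to $0$ as $\Lambda\to\infty$.

We begin with two estimates for an exponential sum $G$ with at most $J$ terms. If its frequencies lie in $[-1,1]$, then
\begin{equation}
\label{eq:Slow}
\sup_{[0,4]}(|G|+|G'|)\leq C\|G\|_{[2,3]}.
\end{equation}
Indeed, $G$ solves $\prod_{j=1}^J(\frac{\rm d}{{\rm d}x}-\nu_j)G=0$ for some $\nu\in[-1,1]^J$. After normalizing the initial data to be a unit vector, the two norms in \eqref{eq:Slow} are continuous and positive on a compact set of parameters.

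If instead all frequencies are at least $\Lambda/2$, then
\begin{equation}
\label{eq:Fast}
\sup_{[1,3]}|G|\leq\theta\|G\|_{[1,4]}.
\end{equation}
To see this, let $t\in[\frac1{2J},\frac1J]$ and let $\mathsf{T}_t$ be the shift $G\mapsto G(\cdot+t)$. The operator $\prod_j(1-e^{-\nu_jt}\mathsf{T}_t)$ annihilates $G$, so
\[
|G(x)|\leq\big((1+e^{-\Lambda/(4J)})^J-1\big)\sum_{i=1}^J|G(x+it)|.
\]
Averaging over $t$ gives \eqref{eq:Fast}. By reflection, \eqref{eq:Fast} holds with $[2,4]$ in place of $[1,3]$ when all frequencies are at most $-\Lambda/2$.

Now fix a clear point $s$. For a neuron of type II or III with idealized value $\varepsilon_l$, we have, for all $t\in\R$,
\[
\sigma(\alpha_lt+\beta_l)=\varepsilon_l-\frac{2\varepsilon_lu_l(t)}{1+u_l(t)},\qquad u_l(t)=e^{-\varepsilon_l(\alpha_lt+\beta_l)}.
\]
Write $g=g_0+g_++g_-$. Here $g_+$ collects the terms $-2c_l\varepsilon_lu_l/(1+u_l)$ with $u_l$ increasing, $g_-$ collects those with $u_l$ decreasing, and $g_0$ consists of the constants and the neurons of type I. Observe that $g_0(0)=g^\flat(s)$.

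Let $z\in[s/2,\sqrt\Lambda\,s]$ and put $f(x)=g(zx)$, with $f_0,f_\pm$ defined likewise. On $[1,4]$ we have $0<u_l(zx)\leq1$. The product of the denominators $1+u_l(zx)$ in $f_+$ thus lies between $1$ and $J$, and multiplying $f_+$ by it gives an exponential sum with at most $J$ frequencies, all at least $\Lambda/2$. Hence $f_+$ satisfies \eqref{eq:Fast}, and similarly $f_-$ satisfies its reflected version.

Next, the function
\[
p(x)=\prod_{l\text{ of type I}}\frac{1+e^{\alpha_lzx+\beta_l}}{1+e^{\beta_l}}
\]
is a convex combination of exponentials with frequencies in $[-1,1]$, since $|\alpha_l|z\leq1/k$. Thus $e^{-4}\leq p\leq e^4$ and $|p'|\leq p$ on $[0,4]$. As $pf_0$ is an exponential sum with at most $J$ such frequencies, $f_0$ satisfies \eqref{eq:Slow}.

Put $E(z)=\|f\|_{[1,4]}$, $m_\pm=\|f_\pm\|_{[1,4]}$ and $m_0=\sup_{[0,4]}(|f_0|+|f_0'|)$. Using $f=f_0+f_++f_-$ on $[3,4]$, $[1,2]$ and $[2,3]$, respectively, we find
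\begin{align*}
m_+&\leq E(z)+m_0+\theta(m_++m_-),\\
m_-&\leq E(z)+m_0+\theta(m_++m_-),\\
m_0&\leq CE(z)+\theta(m_++m_-).
\end{align*}
For large $\Lambda$ it follows that $m_0+m_++m_-\leq CE(z)$.

Taking $z=s/2$ and $x=2$ gives $|g_\pm(s)|\leq\theta E(s/2)$. Taking $z=\sqrt\Lambda\,s$ and using the bound on $f_0'$ gives $|g_0(s)-g_0(0)|\leq C\Lambda^{-1/2}E(\sqrt\Lambda\,s)$. Therefore every clear point satisfies
\[
|g(s)-g^\flat(s)|\leq\theta\big(E(s/2)+E(\sqrt\Lambda\,s)\big).
\]
For $c\in\{1/2,\sqrt\Lambda\}$, Fubini's theorem gives $\int_\Lambda^{s_1/\Lambda}E(cs)^2\,{\rm d}s/s\leq3\int_1^{s_1}g(s)^2\,{\rm d}s/s$. Squaring and integrating completes the proof.
\end{proof}

\subsection{Characterization of Audit Curves}

The next theorem is our main result.

\begin{theorem}
\label{Thm:Exact}
Let $V>0$, $K\geq1$ and $1=\ell_0>\ell_1>\cdots>\ell_K>\ell>0$. Assume that \eqref{eq:Condition} holds strictly for $0\leq k<K$. Then there is a $V$-regular model with
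\[
\cL=\ell\qquad\text{and}\qquad\cL_k=\ell_k\quad(0\leq k\leq K).
\]
Moreover, the conditional densities of $T$ given $S=\pm1$ exist, have the same compact support, and have a ratio that extends smoothly to a neighborhood of it, as required in \cite[Thm.~1]{DKLS}.
\end{theorem}

\begin{proof}
Let $Y$ be uniform on $\{\pm\sqrt{e_0}\}$ and let $\E(S\,|\,Y)=Y$. We generate $T=(X,R)$ from $Y$ using independent randomness. The part $X$ will offer an estimate of $Y$ with mean square error about $e_m$ at the price of $m$ neurons. The part $R$ will make the model $V$-regular, while offering only one noisy bit per neuron.

{\bf Step 1: parameters.} The strict form of \eqref{eq:Product} gives $v>0$ and $1/e_{k+1}-1/e_k>1/v$ for $k<K$. Choose $V_*\in(\sqrt{e_0},V)$ with $\sqrt{e_0}/V_*$ rational, and an integer $N>K$ such that $N(1+\sqrt{e_0}/V_*)/2$ is an integer. If $V_*$ is close to $V$ and $N$ is large, then
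\[
v_*:=(V_*^2-e_0)\frac{N-K}{N-1}
\]
satisfies $1/e_{k+1}-1/e_k>1/v_*$ for $k<K$. Fix a closed cube $D\subset(0,1)^K$ centered at $e=(e_1,\ldots,e_K)$, so small that every $d\in D$ satisfies
\begin{equation}
\label{eq:Slack}
\frac1{d_{k+1}}-\frac1{d_k}\geq\frac1{v_*}\qquad(0\leq k<K),
\end{equation}
where $d_0=e_0$. Let $0<\epsilon<\min_{d\in D}d_K/5$. We construct a model for each $d\in D$, with all remaining parameters independent of $d$.

{\bf Step 2: the part $X$.} Let $\tau\in\{1,\ldots,K+1\}$ be independent of $Y$, with $\PP(\tau>j)=d_j/e_0$ for $0\leq j\leq K$. Put $Y_m=Y\one\{\tau\leq m\}$. Then $Y_j=\E(Y\,|\,Y_1,\ldots,Y_j)$ and $\E(Y-Y_j)^2=d_j$. For $0<\gamma\leq1/16$, let
\[
X=(X_1,\ldots,X_K),\qquad X_m=\Psi_m\big(W_m,\gamma(Y_m+\gamma Z_m)\big),
\]
where the $W_m$ and $Z_m$ are independent and uniform on $Q_m$ and $[-1,1]$, respectively. Given $(Y,\tau)$, the vector $X$ has a density. By \eqref{eq:Decode}, a network with $k$ neurons computes $Y_k+\gamma Z_k$, so
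\begin{equation}
\label{eq:Upper}
\inf_{h\in\cH_k}\E(Y-h(T))^2\leq d_k+\gamma^2\qquad(1\leq k\leq K).
\end{equation}

We claim that, for small $\gamma$, every matrix $A$ with $j\leq K$ rows and every measurable $f$ satisfy
\begin{equation}
\label{eq:Sketch}
\E(Y-f(AX))^2\geq d_j-\epsilon.
\end{equation}
We may assume $|f|\leq1$. Write $AX=\sum_mA_mX_m$, and replace $X_m$ by $\Psi_m(W_m,0)$ for every $m>j$. The blocks are independent given $(Y,\tau)$, and $A_m$ has rank less than $m$ for these $m$. By Proposition~\ref{Prop:Hide}, the law of $(Y,AX)$ changes by at most $\epsilon/4$ in total variation if $\gamma$ is small, uniformly in $A$ and $d$. After the replacement, $AX$ is a function of $Y_1,\ldots,Y_j$ and independent randomness, so the error is at least $d_j$. Since the loss is at most $4$, \eqref{eq:Sketch} follows. Fix such a $\gamma\leq\epsilon$.

For an affine function $\beta$ of $X$, let $\|\beta\|_\infty$ be the maximum of $|\beta|$ on $[0,2]^{K(K+1)/2}$. There is $\kappa\in(0,1)$ such that, for all $\beta$ and $d$,
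\begin{equation}
\label{eq:SmallBall}
\PP\big(|\beta(X)|<\kappa\|\beta\|_\infty\big)\leq\epsilon/K.
\end{equation}
Indeed, the volume of this subset of the cube tends to $0$ with $\kappa$, uniformly in $\beta$, and the law of $X$ is a mixture of finitely many fixed absolutely continuous laws.

{\bf Step 3: the part $R$.} Given $Y$, and independently of $(\tau,X)$, let $B$ be uniform among the vectors of $\{\pm1\}^N$ with average $Y/V_*$. The $B_i$ have conditional mean $Y/V_*$, variance $1-e_0/V_*^2$ and pairwise correlation $-1/(N-1)$. Suppose that $c\in\R^N$ has at most $r$ nonzero entries, where $1\leq r\leq K$, and put $\lambda=\sum_ic_i/V_*$. By the Cauchy--Schwarz inequality,
\begin{equation}
\label{eq:Votes}
\E(c\cdot B\,|\,Y)=\lambda Y,\qquad
\Var(c\cdot B\,|\,Y)=\Big(1-\frac{e_0}{V_*^2}\Big)\frac{N\sum_ic_i^2-(\sum_ic_i)^2}{N-1}\geq\frac{\lambda^2v_*}{r}.
\end{equation}

Releasing $B$ itself would allow one neuron to average all its entries. Instead, let $\xi_0,\ldots,\xi_N$ be uniform on $[0,1]$ and independent of each other and of everything else. For a large $M$, put
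\[
R_i=B_i\,e^{M(\xi_0+\xi_i)}\qquad(1\leq i\leq N).
\]
Then $T=(X,R)$ determines $Y$, and
\[
\eta(T)=Y=\frac{V_*}{N}\sum_{i=1}^N\sgn R_i.
\]
Since $|R_i|\geq1$, this is a uniform limit on the support of networks with outer norm $V_*$. So the model is $V$-regular and $\cL=1-e_0=\ell$. Furthermore, $T$ has a compactly supported density, and $\eta$ extends to a locally constant function near the support with $|\eta|<1$. This proves the last assertion of the theorem.

{\bf Step 4: lower bound for an arbitrary network.} Let $1\leq k\leq K$ and $h\in\cH_k$. We may assume $\|Y-h\|_2\leq1$, so that $\|h\|_2\leq2$. Write
\[
h(T)=c_0+\sum_{l=1}^kc_l\,\sigma\Big(\sum_ia_{li}R_i+\beta_l(X)\Big)=c_0+\sum_{l=1}^kc_l\,\sigma(\alpha_ls+\beta_l(X)),
\]
where $\beta_l$ is affine, $s=e^{M\xi_0}$ and $\alpha_l=\sum_ia_{li}B_ie^{M\xi_i}$. Let $\Lambda$ be given by Proposition~\ref{Prop:Saturate} for $K$ and $\epsilon$. Put $\Gamma=2\Lambda/\kappa$ and $\rho_l=s\max_i|a_{li}|e^{M\xi_i}$. Let $\mathcal{G}$ be the event that
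\begin{enumerate}
\item[(i)] $\Lambda\leq s\leq e^M/\Lambda$;
\item[(ii)] for each $l$, any two nonzero terms $|a_{li}|e^{M\xi_i}$ differ by a factor of at least $2N$;
\item[(iii)] each nonzero $\rho_l$ lies outside $[1/\Gamma,\Gamma]$ and outside $[\|\beta_l\|_\infty/\Gamma,\,\Gamma\|\beta_l\|_\infty]$.
\end{enumerate}
This event depends only on $\xi=(\xi_0,\ldots,\xi_N)$, and
\[
\PP(\mathcal{G}^c)\leq\frac{2\log\Lambda+KN^2\log(2N)+4K\log\Gamma}{M}.
\]
Fix $M$, independently of $h$ and $d$, so that this is at most $\epsilon$. Let $\mathcal{E}$ be the event that $|\beta_l(X)|\geq\kappa\|\beta_l\|_\infty$ for all $l$. It depends only on $X$, and $\PP(\mathcal{E}^c)\leq\epsilon$ by \eqref{eq:SmallBall}.

By (ii), $\rho_l/2\leq|\alpha_l|s\leq2\rho_l$ on $\mathcal{G}$. If $\rho_l>0$, then also $\sgn\alpha_l=\sgn(a_{li})B_i$, where $i$ is the index of the largest term. Hence $s$ is clear on $\mathcal{G}\cap\mathcal{E}$, and neuron $l$ is of
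\[
\text{type I if }\rho_l<\frac1\Gamma,\qquad\text{type II if }\Gamma<\rho_l<\frac{\|\beta_l\|_\infty}{\Gamma},\qquad\text{type III otherwise}.
\]
The types and the dominant indices depend only on $\xi$. If $r$ neurons are of type III, the idealized network is therefore
\[
h^\flat=f(AX)+c\cdot B\qquad\text{on }\mathcal{G}\cap\mathcal{E},
\]
where $A$ has $k-r$ rows, $c\in\R^N$ has at most $r$ nonzero entries, and $r,A,f,c$ depend only on $\xi$. Since $\log s$ is uniform on $[0,M]$, Proposition~\ref{Prop:Saturate}, applied conditionally on $X,B,\xi_1,\ldots,\xi_N$, gives
\begin{equation}
\label{eq:Idealize}
\|(h-h^\flat)\one_{\mathcal{G}\cap\mathcal{E}}\|_2\leq\epsilon\|h\|_2\leq2\epsilon.
\end{equation}

Fix $\xi\in\mathcal{G}$ and take expectations over the other variables. As $B$ and $X$ are independent given $Y$, \eqref{eq:Votes} implies
\[
\E\big[(Y-h^\flat)^2\one_{\mathcal{E}}\big]\geq\E\big[((1-\lambda)Y-f(AX))^2\one_{\mathcal{E}}\big]+(1-\epsilon)\frac{\lambda^2v_*}{r}.
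\]
For $r=0$ we have $\lambda=0$ and omit the last term. The first term is at least $(1-\lambda)^2(d_{k-r}-5\epsilon)$. For $\lambda\neq1$, this follows by clipping $f/(1-\lambda)$ to $[-1,1]$, removing the indicator at a cost of $4\epsilon$, and using \eqref{eq:Sketch}. Moreover, by \eqref{eq:Slack},
\[
(1-\lambda)^2d_{k-r}+\frac{\lambda^2v_*}{r}\geq\Big(\frac1{d_{k-r}}+\frac r{v_*}\Big)^{-1}\geq d_k.
\]
Averaging over $\xi\in\mathcal{G}$ and using \eqref{eq:Idealize}, we conclude that
\begin{equation}
\label{eq:Lower}
\|Y-h\|_2\geq\sqrt{(1-\epsilon)(1-5\epsilon/d_K)\,d_k}-2\epsilon.
\end{equation}

{\bf Step 5: exact values.} Let $\Phi(d)=(\cL_k-\cL)_{k=1}^K$ for the model with parameter $d$. By \eqref{eq:Upper} and \eqref{eq:Lower}, we can choose $\epsilon$ so that $|\Phi_k(d)-d_k|$ is at most half the side of $D$, for all $k$ and $d\in D$.

The parameter $d$ affects only the probabilities $\PP(\tau=j)$, which are positive on $D$. If each of them is multiplied by a factor in $[1/t,t]$, then so is $\E(Y-h(T))^2$ for every $h$, and hence so is $\Phi_k$. Thus $\Phi$ is continuous. By Brouwer's theorem, the map $d\mapsto e+d-\Phi(d)$ from $D$ to itself has a fixed point. At that point $\Phi(d)=e$, as required.
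\end{proof}

{\bf Remark.} Inequality \eqref{eq:Sketch} holds for every function of $j$ linear measurements. So if only $X$ is released, the prescribed losses are lower bounds, up to $\epsilon$, for networks of any depth and activation with $j$ units in the first layer.

We can now describe entire curves.

\begin{theorem}
\label{Thm:Closure}
Let $V>0$, and let $1=\ell_0\geq\ell_1\geq\cdots$ have limit $\ell\geq0$. This sequence is a uniform limit of audit curves of $V$-regular models if and only if \eqref{eq:Condition} holds for every $k\geq0$.
\end{theorem}

\begin{proof}
Necessity follows from Theorem~\ref{Thm:Necessary}, since \eqref{eq:Condition} is preserved under uniform limits.

Conversely, assume \eqref{eq:Product} for all $k$. If $e_0=0$, take $T$ independent of $S$. Otherwise, \eqref{eq:Product} at $k=0$ forces $e_1<e_0$ and $v\geq0$. For $t\in(0,1)$, let $v'=V^2-te_0>v$, choose $0<\zeta<\min(v',te_0)$, and put
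\[
e_k'=\max(te_k,\zeta2^{-k}).
\]
The function $\phi(x)=xv'/(x+v')$ is increasing on $[0,\infty)$. We have $\zeta2^{-k-1}<\phi(\zeta2^{-k})$ and, whenever $e_k>0$,
\[
te_{k+1}\leq\frac{te_kv}{e_k+v}<\phi(te_k).
\]
Hence $0<e_{k+1}'<\phi(e_k')$, which is the strict form of \eqref{eq:Product} for $e'$. By Theorem~\ref{Thm:Exact}, for every $K$ there is a $V$-regular model with $\cL=1-te_0$ and $\cL_k-\cL=e_k'$ for $k\leq K$. For $k>K$ we have $0\leq\cL_k-\cL\leq e_K'$. Now let $t\to1$, $\zeta\to0$ and $K\to\infty$.
\end{proof}

\subsection{Scalar and Planar Representations}

The dimension in Theorem~\ref{Thm:Exact} grows with $K$. The next theorem shows that a complete separation between consecutive widths needs only two dimensions. It cannot occur for a scalar output, such as the confidence score used for membership inference in \cite{DKLS}. No regularity is assumed here.

\begin{theorem}
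\label{Thm:Plane}
Let $k\geq1$.
\begin{enumerate}
\item[(a)] Every model with $q=1$ satisfies $1-\cL_k\leq2^{k+1}\sqrt{1-\cL_1}$. In particular, $1-\cL_{k+1}\leq2^{k+2}\sqrt{1-\cL_k}$.
\item[(b)] For every $\epsilon>0$ there is a model with $q=2$ such that $\cL_k\geq1-\epsilon$ and $\cL_{k+1}=0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Clipping does not increase the loss and $\E S=0$, so
\begin{equation}
\label{eq:Levels}
1-L(h)\leq2\E[S\bar h(T)]=2\int_{-1}^1\E[S\one\{h(T)>u\}]\,{\rm d}u.
\end{equation}

(a) For every half-line $H$, the function $2\one_H-1$ is a pointwise limit of neurons. Optimizing its coefficient gives $|\E[S\one_H(T)]|\leq\frac12\sqrt{1-\cL_1}$. For $h\in\cH_k$, clearing denominators turns $h-u$ into an exponential sum with at most $2^k$ terms. By Proposition~\ref{Prop:Descartes}, $\one\{h>u\}$ is a constant plus a signed sum of fewer than $2^k$ indicators of half-lines. Now apply \eqref{eq:Levels}.

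(b) We find a level curve of a network in $\cH_{k+1}$ that cannot be approximated, on any arc, by level curves from $\cH_k$. Consider
\[
F_\vartheta(x,y)=\sigma(ay)-g(x,y),\qquad g\in\cH_k,
\]
where $\vartheta\in\R^m$, with $m=4k+2$, lists $a$ and the parameters of $g$. Let $\vartheta_0$ correspond to $a=1$ and
\[
g(x,y)=f(x):=\frac1{2k}\sum_{l=1}^k\sigma_l(x),\qquad\sigma_l(x)=\sigma(x+l).
\]
For $\vartheta$ in a small ball $\Theta$ about $\vartheta_0$, we have $\partial_yF_\vartheta>0$ on $[0,1]\times[-2,2]$ and $\pm F_\vartheta(x,\pm2)>1/4$. So for $x\in[0,1]$ and $|\gamma|<1/4$, the equation $F_\vartheta(x,y)=\gamma$ has a unique solution $y=\varphi_{\vartheta,\gamma}(x)$ in $(-2,2)$. It is definable and analytic in all variables.

Let $\varphi=\varphi_{\vartheta_0,0}=\log\frac{1+f}{1-f}$. Up to nonzero constants and the common factor $1/\sigma'(\varphi)$, the $m$ partial derivatives of $\varphi_{\vartheta,0}$ in $\vartheta$ at $\vartheta_0$ are
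\[
1,\quad\sigma_l,\quad\sigma_l',\quad x\sigma_l',\quad\varphi\sigma_l'\quad(1\leq l\leq k),\qquad\varphi\,(1-f^2).
\]
We claim that they are linearly independent on every interval. A linear relation has the form $P_0+xP_1+\varphi P_2=0$, where the $P_j$ are rational functions of $e^x$. If $P_2\not\equiv0$, then $\varphi$ extends meromorphically to $\mathbb{C}$, and all residues of
\[
\varphi'=\frac{f'}{1+f}+\frac{f'}{1-f}
\]
vanish. But $f$ is a nonconstant rational function of $e^x$, with values $-1/2$ at $0$ and $1/2$ at $\infty$. So $f(x)=1$ for some $x\in\mathbb{C}$, and the residue there is nonzero. Hence $P_2\equiv0$, and periodicity then gives $P_1\equiv P_0\equiv0$. Letting $x\to+\infty$ in $P_2$ eliminates the coefficient of $1-f^2$. The functions $1,\sigma_l,\sigma_l'$ are independent, as their poles show. This proves the claim.

Consequently, every rational interval $I\subseteq[0,1]$ contains points $x_1,\ldots,x_m$ for which the analytic map
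\[
\Xi_I(\vartheta)=(\varphi_{\vartheta,0}(x_j))_{j=1}^m
\]
has nonzero Jacobian at $\vartheta_0$, and hence almost everywhere on $\Theta$. Preimages of null sets under $\Xi_I$ are therefore null.

Let $E_I$ be the set of $y\in\R^m$ for which some $g\in\cH_k$ satisfies $g(x_j,y_j)=0$ and $g(x_j,\cdot)\not\equiv0$ for all $j$. Such a $g$ has $m-1$ parameters, and by Proposition~\ref{Prop:Descartes} it contributes finitely many $y$. By Proposition~\ref{Prop:Tame}(b), the closure $\overline{E_I}$ is null. We can thus fix $\vartheta\in\Theta$ such that
\begin{equation}
\label{eq:Generic}
\Xi_I(\vartheta)\notin\overline{E_I}\qquad\text{for every rational interval }I.
\end{equation}

Let $Z$ be uniform on $[0,1]$ and independent of $S$. For small $\gamma>0$, put $T=(Z,\varphi_{\vartheta,\gamma S}(Z))$. Then $F_\vartheta(T)/\gamma=S$, so $\cL_{k+1}=0$. Suppose that $\cL_k<1-\epsilon$ along a sequence $\gamma\to0$. By \eqref{eq:Levels}, for each such $\gamma$ there is $g=h-u\in\cH_k$ for which
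\[
\{x\in[0,1]:g(x,\varphi_{\vartheta,\gamma}(x))>0\geq g(x,\varphi_{\vartheta,-\gamma}(x))\}
\]
has measure at least $\epsilon/2$. By Proposition~\ref{Prop:Tame}(a), these sets contain intervals of length bounded away from zero. Along a subsequence, they contain a common rational interval $I$. At each of its points $x_j$, the function $g(x_j,\cdot)$ is not identically zero and has a zero $y_j$ between $\varphi_{\vartheta,-\gamma}(x_j)$ and $\varphi_{\vartheta,\gamma}(x_j)$. The vectors $(y_j)$ belong to $E_I$ and converge to $\Xi_I(\vartheta)$, contradicting \eqref{eq:Generic}.
\end{proof}

\section{Applications}

\subsection{The Optimal Certificate}

\begin{corollary}
\label{Cor:Certificate}
Let $K\geq1$, and suppose that $1=\ell_0>\cdots>\ell_K$ are the first values of the audit curve of a $V$-regular model. Over all $V$-regular models with these values,
\[
\inf\cL=\inf\cL_{K+1}=\ell_*:=\max\Big\{0,\ \max_{0\leq k<K}\Big[\ell_k-\sqrt{(V^2-1+\ell_k)(\ell_k-\ell_{k+1})}\Big]\Big\}.
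\]
\end{corollary}

\begin{proof}
Theorem~\ref{Thm:Necessary} gives $\ell_*\leq\cL\leq\cL_{K+1}\leq\ell_K$, which settles the case $\ell_*=\ell_K$. Otherwise, every $\ell\in(\ell_*,\ell_K)$ satisfies \eqref{eq:Condition} strictly for $k<K$, and in particular $v>0$. By \eqref{eq:Product}, the strict inequality also holds at $k=K$ if $\ell_{K+1}>\ell$ is close enough to $\ell$. Now apply Theorem~\ref{Thm:Exact}.
\end{proof}

Thus a step of size $\Delta$ in the curve certifies that the remaining gap is at most $V\sqrt\Delta$. The optimal certificate uses only the most favorable single step, so the shape of the curve carries no further information.

\subsection{The Worst Gap at a Given Width}

\begin{corollary}
If $k\geq1$ and $V^2\leq1+\sqrt k$, then the supremum of $\cL_k-\cL$ over $V$-regular models equals $V^2/(1+\sqrt k)^2$.
\end{corollary}

\begin{proof}
If $e_k>0$, then \eqref{eq:Product} and the Cauchy--Schwarz inequality give
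\[
\frac1{e_k}\geq\frac1{e_0}+\frac k{V^2-e_0}\geq\frac{(1+\sqrt k)^2}{V^2}.
\]
Equality holds for $e_0=V^2/(1+\sqrt k)\leq1$ and $1/e_j=1/e_0+j/v$. Theorem~\ref{Thm:Closure} applies to this sequence.
\end{proof}

{\bf Remark.} The proof of Theorem~\ref{Thm:Necessary} applies to any $L^2$ limit of networks with outer norm at most $V$. By scaling, $V/(1+\sqrt k)$ is therefore the exact worst-case $L^2$ distance from such a function to $\cH_k$, over all dimensions and distributions.

\subsection{Finite Side Information}

A version of the certificate holds for empirical losses. For an i.i.d.\ sample $\cS_n$, let $L_{\cS_n}$ be the empirical squared-loss and let $\cL_{k,\cS_n}=\inf_{h\in\cH_k}L_{\cS_n}(h)$, as in \cite{DKLS}. Put $\Delta_k=\cL_{k,\cS_n}-\cL_{k+1,\cS_n}$.

\begin{corollary}
Let $\delta\in(0,1)$. For a $V$-regular model, with probability at least $1-\delta$, simultaneously for all $k\geq0$,
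\[
\cL\geq\cL_{k+1,\cS_n}-2V\sqrt{\Delta_k}-2\sqrt{\frac{2\log(1/\delta)}{n}}.
\]
\end{corollary}

\begin{proof}
Some sequence of networks $f$ with outer norm at most $V$ converges to $\eta$ almost everywhere, and so almost surely at all sample points. Take $G$ as in the proof of Theorem~\ref{Thm:Necessary}. At each point it has mean $f$ and variance at most $V^2$. Averaging the empirical loss of $(1-\lambda)h+\lambda G$ over $G$, and using convexity, we obtain
\[
\cL_{k+1,\cS_n}\leq(1-\lambda)\cL_{k,\cS_n}+\lambda L_{\cS_n}(\eta)+\lambda^2V^2\qquad(0<\lambda\leq1).
\]
Hence
\[
\cL_{k+1,\cS_n}-L_{\cS_n}(\eta)\leq\inf_{0<\lambda\leq1}\Big[\frac{1-\lambda}{\lambda}\Delta_k+\lambda V^2\Big]\leq2V\sqrt{\Delta_k}.
\]
It remains to apply Hoeffding's inequality to $(\eta(T)-S)^2\in[0,4]$.
\end{proof}

\subsection{A Gaussian Example}

In \cite[Sec.~5]{DKLS}, $T$ given $S$ is $\mathcal{N}(S\mu,1)$ truncated to $[-3,3]$. There $\eta(t)=\tanh(\mu t)$, and the Barron constant gives $V=6\mu$. We compare certificates for $\mu=0.1$, omitting sampling error in both. The bound of \cite{DKLS} with $10^3$ neurons subtracts $24\mu/\sqrt{10^3}>0.075$, so it cannot certify more than $\cL\geq0.925$. On the other hand, $1-\cL_1\leq\E\eta(T)^2\leq\mu^2(1+\mu^2)$. Corollary~\ref{Cor:Certificate} with one neuron therefore certifies
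\[
\cL\geq1-V\sqrt{1-\cL_1}\geq0.939.
\]
With two neurons, \eqref{eq:Intro} identifies $\cL$ exactly, because $\cL_1=\cL_2$.

\section{Concluding Remarks}

We showed that the Jones--Barron recursion is the only restriction on the audit curve of a $V$-regular model, up to closure, and derived the optimal certificate that such a curve provides. We also showed that one neuron can separate failure from perfect recovery as soon as the representation has two coordinates.

Our optimality statements concern balanced bits, true squared-losses and the parameter $V$, with the dimension unrestricted. A bound on the Fourier quantity $\Dia(\mathcal{K})C_\eta$ is a stronger assumption than the same bound on $V$, and it may exclude further curves. We leave open the description of audit curves under that assumption, as well as in a fixed dimension.

\end{document}
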